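# A Phase Transition for Parameterized Uniformity Testing in the Huge Object Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of testing, in the Huge Object Model, whether a distribution over $\{0,1\}^n$ is uniform on some set of $m$ strings, for exponentially large $m$. Let $V$ be the volume of a Hamming ball of radius $\varepsilon n$. We show that the problem has a sharp phase transition at the sphere-covering bound $m^*=2^n/V$. The sample complexity is $\Theta\big((m^2\log(m^*/m)/n)^{1/3}\big)$ below $m^*$ and $\Theta(\sqrt{m/V})$ above it, so enlarging the support by a constant factor makes testing exponentially easier.

In both phases we determine the entire sample–query tradeoff up to constant factors. Non-adaptive testers gain nothing over reading their samples in full, whereas adaptivity saves a factor $\Theta(n^{2/3})$ below the threshold and $\Theta(\sqrt n)$ above it. These results hold outside a constant-factor window around $m^*$, whenever the stated sample bound is exponential in $n$. We also find the exact exponent of generalized uniformity testing.

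## 1 Introduction

Uniformity has been the basic example of distribution testing since the area began [GR00; BFRSW00]. In total variation distance, testing uniformity on a known set of size $m$ takes $\Theta(\sqrt m)$ samples [Pan08]. If the set is unknown, one must count three-way collisions, and the cost rises to $\Theta(m^{2/3})$ [BC17; DKS18]. The latter task is called *parameterized uniformity* (or *$m$-uniformity*) testing when $m$ is given, and *generalized uniformity* testing when it is not.

Goldreich and Ron [GR23] brought $m$-uniformity to their Distribution over Huge Objects (DoHO) model. There, samples are $n$-bit strings, the tester pays for each bit it reads, and distances are measured by the earth mover's distance (EMD) over the Hamming cube. They gave a tester with $\tilde O(m)$ queries, which is nearly optimal for $m\le n$ [CSY25].

**The large-support gap.** Canonne, Sen, and Yang [CSY26] asked for the sample and query complexities in the range $n\le m\le 2^n$, whether one can be traded for the other, and how much adaptivity helps. They gave an adaptive tester with $\tilde O(m^{2/3}n^{1/3})$ queries. They also proved query lower bounds of $\tilde\Omega(\sqrt{mn})$ for non-adaptive testers and $\tilde\Omega(mn/s)$ for adaptive testers with $s$ samples, each in a restricted range of parameters.

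For $m=2^{\Omega(n)}$, two things remain unclear. The logarithmic factors in these bounds become powers of $n$, which hides the whole difference between a sample and a query. More importantly, the exponent itself is in doubt. The $\Omega(m^{2/3})$ bound transfers from total variation by placing a hard instance on an error-correcting code, and the cube has no room for such a code when $m$ is large.

> *What does $m$-uniformity testing cost when the support is large enough for the geometry of the cube to matter?*

### 1.1 Our results and techniques

Fix the distance parameter $\varepsilon\in(0,1/2)$, and let
$$V=\sum_{t\le\varepsilon n}\binom nt,\qquad m^*=\frac{2^n}{V}.$$
For a sufficiently large constant $\Gamma$, call $m$ *subcritical* if $m\le m^*/\Gamma$ and *supercritical* if $m\ge\Gamma m^*$. Define $s_0$ and $j$ by Table 1.

| | Subcritical | Supercritical |
|---|---|---|
| Collision order $j$ | $3$ | $2$ |
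| Samples $s_0$ | $\big(m^2\log(m^*/m)/n\big)^{1/3}$ | $\sqrt{m/V}$ |
| Non-adaptive queries | $ns_0$ | $ns_0$ |
| Adaptive queries, given $s$ samples | $n^{1/3}s_0+ns_0^3/s^2$ | $n^{1/2}s_0+ns_0^2/s$ |

*Table 1: The complexity of $m$-uniformity testing, up to constant factors.*

**Theorem 1.1** (Main theorem; see Theorems 3.1, 4.1 and 5.1). *Fix $\delta>0$. Suppose that $m\le2^n$ is subcritical or supercritical, and that $s_0\ge2^{\delta n}$. Then the following hold for $m$-uniformity testing, with constants depending only on $\varepsilon$ and $\delta$.*

1. *The sample complexity is $\Theta(s_0)$.*
2. *The non-adaptive query complexity is $\Theta(ns_0)$, however many samples are allowed.*
3. *If $s$ is at least a sufficiently large constant times $s_0$, the optimal query complexity with at most $s$ samples is $\Theta\big(n^{1/j}s_0+ns_0^j/s^{j-1}\big)$.*

In the supercritical phase, the upper bounds hold without the assumption on $s_0$, up to an additive $\mathrm{poly}(n)$. Thus, for $m=2^{\alpha n}$, samples and queries both have exponent
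$$\begin{cases}2\alpha/3&\text{if }\alpha<1-h(\varepsilon),\\ \max\{0,\alpha-h(\varepsilon)\}/2&\text{if }\alpha>1-h(\varepsilon),\end{cases}$$
where $h$ is the binary entropy function. The jump occurs at Shannon's rate–distortion function of a fair coin [Sha59]. For $\varepsilon=0.05$, the complexity falls from about $2^{0.476n}$ to about $2^{0.214n}$ while $m$ grows by a constant factor.

The case $m=2^n$ is ordinary uniformity testing on the cube.

**Corollary 1.2.** *Let $E=2^{(1-h(\varepsilon))n/2}$. Testing uniformity over $\{0,1\}^n$ in EMD has sample complexity $\Theta(n^{1/4}E)$, adaptive query complexity $\Theta(n^{3/4}E)$, and non-adaptive query complexity $\Theta(n^{5/4}E)$.*

When the support size is not given, a different exponent appears.

**Theorem 1.3** (Generalized uniformity; see Theorem 6.1). *If $h(\varepsilon)<1/2$, the worst-case sample and query complexities of generalized uniformity testing are $2^{(\frac23h(\rho)+o(1))n}$, where $\rho=h^{-1}(1-h(\varepsilon))-\varepsilon$.*

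We do not treat subexponential $m$ or the window $m^*/\Gamma<m<\Gamma m^*$, and we make no claims about running time.

### 1.2 The adaptive tester

A distribution can be far from $m$-uniform because it is too diffuse to be gathered onto $m$ strings, or too concentrated to be spread over them. Three-way collisions are needed to detect the first defect, since a few heavy strings can disguise it from a count of pairs. Above $m^*$, however, $m$ balls of radius $\varepsilon n$ can cover almost the whole cube, and this defect disappears.

To detect the second defect, we flip about $\varepsilon n$ random bits and compare the result, in $\ell_2$, with a similarly smoothed $m$-uniform distribution. A sample now stands for about $V$ strings, which explains the bound $\sqrt{m/V}$. Constant-factor bounds require locating the EMD to within $O(1)$ *bit flips*, because each flip changes the volume of a ball by a constant factor. We achieve this by making the comparison at $O(\log n)$ consecutive radii, with geometrically decreasing errors.

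To save queries, we learn a decision tree with $\Theta(b)$ leaves of comparable mass, and read only the samples that land in one random leaf. Every other sample is discarded after $O(1)$ queries on average. Equal or nearby strings survive together, so keeping a $1/b$ fraction of the samples keeps a $1/b$ fraction of the collisions.

### 1.3 The lower bounds

Our hard instances look like independent uniform strings with some planted repetitions. The yes- and no-instances differ noticeably only in the number of $j$-fold repetitions, and there are $O((s/s_0)^j)$ of these.

A tester with $q$ queries can read $\Omega(n)$ bits from only an $O(q/(ns))$ fraction of its samples. We show that a non-adaptive tester must read *all* members of some $j$-fold repetition this deeply. An adaptive tester can use one member to find the others, but still has to hit the first by chance. These two conditions give the last two rows of Table 1.

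### 1.4 Related work

The closest work is [CSY26]. Well below $m^*$, our tradeoff has the same shape as their upper bound. For exponential $m$, we remove its logarithmic factors by a different algorithm and prove it optimal. Adar and Fischer [AF24] study adaptivity in the DoHO model in general. Adar, Fischer, and Levi [AFL24] use decision trees for support testing and ask about sample–query tradeoffs.

Multiscale testers for EMD appear in [DNNR11; DLW17]. They discretize at a constant fraction of the distance parameter, which on the cube changes the exponent.

We borrow several ideas. Our smoothed statistic is a kernel discrepancy in the sense of [GBRSS12]. One of our rounding arguments is a version of soft covering [Wyn75], and the spectral estimate in Lemma A.1(a) is familiar from coding theory [FT05]. Filtering is reminiscent of distinguished points in collision search [OW99]. Matching second moments follows [BC17; DKS18], and Poisson approximation of fingerprints follows [Val11]. Lemma 5.2 uses a pointwise likelihood-ratio bound, as in the H-coefficient technique [Pat08].

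## 2 Preliminaries

Throughout, $n$ is sufficiently large, logarithms are binary, and $N=2^n$. We write $d$ for the *unnormalized* Hamming distance, $B(x,t)$ for a Hamming ball, and $V_t$ for its volume. The uniform distribution on $S$ is $U_S$, and $U$ is uniform on the cube. Norms, inner products and convolutions over $\mathbb F_2^n$ use counting measure. We take $h^{-1}$ to have values in $[0,1/2]$, and set $\bar\varepsilon=(\varepsilon+1/2)/2$.

**Definition 2.1** (Testing in the DoHO model). Let $W(P,Q)$ be the minimum of $\mathbb E\,d(X,Y)$ over couplings of $P$ and $Q$, and let $\operatorname{dist}_m(P)=\min_{|S|=m}W(P,U_S)$. An $m$-uniformity tester queries bits of independent samples from $P$. With probability at least $2/3$, it must accept if $P$ is $m$-uniform and reject if $\operatorname{dist}_m(P)\ge\varepsilon n$. It is *non-adaptive* if it chooses all queries in advance. Generalized uniformity testing is defined in the same way, with sets $S$ of every size.

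For $t\le(1/2-\Omega(1))n$, we have $V_t=\Theta(\binom nt)$ and $V_{t+1}/V_t\ge1+\Omega(1)$. This ratio is always at most $n+1$, and it is $O(1)$ when $t=\Omega(n)$. Harper's theorem [Har66] says that if $|A|\ge V_i$, then the $t$-neighborhood $A^t$ has at least $V_{i+t}$ elements.

**Fact 2.2** (Unstacking). *Suppose a multiset of $2^{(1-\Omega(1))n}$ or fewer strings has multiplicities at most $\mathrm{poly}(n)$. Then its members can be moved to distinct strings, each by distance $O(\log n)$.*

*Proof.* For $t=O(\log n)$, Harper's theorem gives $|A^t|\ge(1+\Omega(1))^t|A|/(n+1)$ for every subset $A$ of the support. Choose $t$ so that this factor exceeds all multiplicities, and apply Hall's theorem. ∎

We use two further standard facts.

**Fact 2.3** ([Hoe48]). *Let $g$ be a symmetric function of $e=O(1)$ arguments. Its average over the $e$-subsets of $u\ge2e$ independent samples has variance $O(\sum_{i=1}^e\zeta_i/u^i)$, where $\zeta_i=\mathbb E\big[\mathbb E[g\mid X_1,\dots,X_i]^2\big]$.*

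**Fact 2.4.** *For integer $a$, the total variation distance between $a+\mathrm{Poi}(\lambda)$ and $\mathrm{Poi}(\lambda')$ is $O\big((|a|+|\lambda-\lambda'|)/\sqrt\lambda\big)$.*

In the subcritical phase we write $\eta=\log(m^*/m)/n$. Thus $1/n\le\eta\le1$ and $s_0^3=\eta m^2$.

## 3 An adaptive tester for $m$-uniformity

**Theorem 3.1.** *Let $m\ge2^{\delta n}$ be subcritical or supercritical, and let $1\le b\le n$. There is an $m$-uniformity tester that uses $O(b^{1/j}s_0)+\mathrm{poly}(n)$ samples and $O(nb^{1/j-1}s_0)+\mathrm{poly}(n)$ queries.*

**Parameters.** Fix $\gamma\in(0,1)$ with $\gamma^8>4\bar\varepsilon(1-\bar\varepsilon)$, and $\beta\in(0,1/4)$ with $\beta+h(2\beta)<\delta$. Let $c_1=\lceil6/(1-\sqrt\gamma)\rceil+6$. We will choose small constants $\eta_0$ and $\xi$, and then a large constant $\Lambda$, in this order.

We use a smoothing radius $r$ in two cases.

- If $m$ is supercritical, let $r=\lfloor\varepsilon n\rfloor-c_1-1$.
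- If $m$ is subcritical and $\eta<\eta_0$, which we call *near-critical*, let $r$ be the least integer with $m\binom nr\ge N$. Then $m\binom nr=O(N)$ and $\varepsilon n\le r\le\varepsilon n+c_2\eta n$ for a constant $c_2=c_2(\varepsilon)$.

Put $v=\binom nr$. For large $\Gamma$ and small $\eta_0$, both cases satisfy $mv\ge N$ and $\varepsilon n/2\le r\le\bar\varepsilon n$.

Let $I=O(\log n)$ be the least integer with $\gamma^{I/2}\le1/n$, and let $\Delta=\lceil\sqrt n\rceil$. Let $K_0$ and $T$ be uniform on the strings of weight $r$ and weight $1$, respectively. For $0\le i\le I$, define
$$K_i=K_0*T^{*i},\qquad G_i=m\,K_i*K_i,\qquad F_i(z)=G_i(z)\,\mathbf 1[|z|>\Delta].$$
Finally, let $u=\lceil n^{10}+\sqrt{m/v}/n\rceil$, and let $\ell$ be the constant from Lemma A.1.

**Algorithm 1 (The $m$-uniformity tester).** Run the following steps on fresh samples, and accept unless one of them rejects.

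1. **BuildTree.** Read $n^6$ samples, and let $\hat P$ be their empirical distribution. Grow a decision tree, starting from the whole cube. While some leaf $C$ has $\hat P(C)>1/b$:
   - Call a coordinate *balanced* if both its values have probability at least $\beta$ under $\hat P(\cdot\mid C)$.
   - Reject if fewer than $\beta n$ coordinates are balanced. Otherwise split $C$ on a uniformly random balanced coordinate.

   To *filter* a sample through a leaf, query the leaf's coordinates in order from the root. Discard the sample at the first mismatch, and read it in full if it survives.

2. **ClosePairs** (supercritical or near-critical $m$). For each $0\le i\le I$, repeat the following $\lceil\Lambda\gamma^{-i}\rceil$ times. Pick a uniformly random leaf and filter $\lceil\Lambda\gamma^{3i/2}\sqrt{bm/v}\rceil$ samples through it. Reject if two survivors are within distance $4\Delta$.

3. **FarPairs** (supercritical or near-critical $m$). Read $u$ samples, with empirical distribution $\tilde P$, and find an $m$-uniform $Q$ minimizing $\|(\tilde P-Q)*K_0^{*\ell}\|_2$. Read $u$ more samples. Let $Z_i$ be the average of $F_i(x+x')$ over their pairs, and let $Y_i$ be their average of $(G_i*Q)(x)$. Reject if, for some $i$,
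$$Z_i-2Y_i+\langle Q,G_i*Q\rangle>\gamma^I/2.$$

4. **LeafNorms** (subcritical $m$). Repeat the following $\lceil20/(\beta\xi)\rceil$ times. Pick a uniformly random leaf $C$ and filter $\lceil\Lambda b^{1/3}s_0\rceil$ samples through it. For $e=2,3$, let $\hat M_e$ be $(m\hat P(C))^{e-1}$ times the fraction of $e$-subsets of survivors that are all equal. Reject if $|\hat M_2-1|>\xi$ or $\hat M_3>1+\xi/\eta$.

Steps 2 and 3 are designed to certify the following condition.

**Definition 3.2.** $P$ is *$r$-spread* if there is an $m$-uniform $Q$ such that
$$\langle(P-Q)*K_i,\,g\rangle\le4\gamma^{i/2}$$
for all $0\le i\le I$ and all functions $g$ with $\|g\|_\infty\le1$ and $\|g\|_2^2\le2m$.

The analysis rests on five lemmas, proved in Appendix A. The first is geometric.

**Lemma 3.3** (Rounding). *If $P$ is $r$-spread, then $\operatorname{dist}_m(P)\le r+c_1$. If, in addition, $m$ is near-critical and the strings with $1-\varepsilon/2\le mP(x)\le n^2$ have total mass $\omega$, then $\operatorname{dist}_m(P)\le r+c_1-\omega\varepsilon n/6$.*

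**Lemma 3.4** (The tree). *With probability $1-o(1)$, the distribution $\hat P$ is such that the following hold.*

1. *If $P$ is $m$-uniform, BuildTree does not reject.*
2. *Any tree produced has between $b$ and $b/\beta$ leaves. Each leaf satisfies $\beta/b\le\hat P(C)\le1/b$ and $P(C)=(1\pm o(1))\hat P(C)$.*
3. *Filtering a sample costs $O(n/b)$ queries in expectation.*
4. *Any two fixed strings within distance $2\Delta$ are put in different leaves with probability $o(1)$.*

The remaining lemmas assume such a $\hat P$. Define the heavy strings at scale $i$ by
$$H_i=\{x:P(B(x,\Delta))\ge\gamma^{-6i}v/m\}.$$

**Lemma 3.5** (Close pairs). *If $P$ is $m$-uniform, Step 2 rejects with probability $o(1)$. If $P(H_i)>\gamma^i$ for some $i\le I$, then Step 1 or Step 2 rejects with probability at least $0.99$.*

**Lemma 3.6** (Far pairs). *If $P$ is $m$-uniform, Step 3 rejects with probability $o(1)$. If $P(H_i)\le\gamma^i$ for all $i\le I$ but $P$ is not $r$-spread, Step 3 rejects with probability $1-o(1)$.*

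For $X\sim P$ and a leaf $C$, let $M_e=\mathbb E[(mP(X))^{e-1}\mid X\in C]$. Call $C$ *regular* if $|M_2-1|\le2\xi$ and $M_3\le1+2\xi/\eta$.

**Lemma 3.7** (Leaf norms). *If $P$ is $m$-uniform, Step 4 rejects with probability at most $0.01$. If the irregular leaves have total mass greater than $\xi$, it rejects with probability at least $0.99$.*

*Proof of Theorem 3.1.*

**Completeness.** By Lemmas 3.4–3.7, an $m$-uniform distribution is accepted with probability at least $0.99-o(1)$.

**Soundness.** By the same lemmas, it suffices to show that $\operatorname{dist}_m(P)<\varepsilon n$ under two assumptions: $P$ is $r$-spread if Steps 2 and 3 are run, and the regular leaves have mass at least $1-\xi$ if Step 4 is run. Write $Y=mP(X)$.

*Supercritical $m$.* Lemma 3.3 gives $\operatorname{dist}_m(P)\le r+c_1<\varepsilon n$.

*Near-critical $m$.* Take $\xi\le\min(\eta_0,\varepsilon/10)$ and condition on a regular leaf. Then $\mathbb E[Y\mathbf 1_{Y>n^2}]\le M_3/n^2=o(1)$, so
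$$\mathbb E\big[Y\,\mathbf 1[1-\varepsilon/2\le Y\le n^2]\big]\ge\varepsilon/2-2\xi-o(1)\ge\varepsilon/4.$$
By Cauchy–Schwarz, the indicated event has conditional probability at least $\varepsilon^2/(16M_3)\ge\varepsilon^2\eta/(48\eta_0)$. Hence $\omega\ge\varepsilon^2\eta/(96\eta_0)$, and Lemma 3.3 gives
$$\operatorname{dist}_m(P)\le\varepsilon n+c_2\eta n+c_1-\frac{\varepsilon^3\eta n}{576\,\eta_0}.$$
Since $\eta n\ge1$, this is less than $\varepsilon n$ for a small enough constant $\eta_0$.

*Subcritical $m$ with $\eta\ge\eta_0$.* On a regular leaf, $\mathbb E(Y-1)^2\le6\xi/\eta_0$. For small enough $\xi$, the strings with $|mP(x)-1|\le\varepsilon/4$ therefore carry mass at least $1-\varepsilon/4$. There are at least $(1-\varepsilon/2)m$ of them. Let $S$ be an $m$-set containing as many of them as possible. Then $P$ and $U_S$ share mass at least $(1-\varepsilon/2)(1-\varepsilon/4)>1-\varepsilon$, so $W(P,U_S)<\varepsilon n$.

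**Sample complexity.** Step 2 uses
$$\sum_{i\le I}O\big(\gamma^{i/2}\sqrt{bm/v}+\gamma^{-i}\big)=O\big(\sqrt{bm/v}+n^2\big)$$
samples. Step 3 uses $2u$ and Step 4 uses $O(b^{1/3}s_0)$. In the supercritical phase $\sqrt{m/v}=\Theta(s_0)$, and in the near-critical case $\sqrt{bm/v}=o(s_0)$. This gives the stated bound.

**Query complexity.** Steps 1 and 3 make $O(s_0)+\mathrm{poly}(n)$ queries. Every other sample costs $O(n/b)$ queries in expectation. Aborting at 100 times the expected bound gives a worst-case bound and adds at most $0.01$ to the error. ∎

## 4 A non-adaptive lower bound

In this section and the next, we assume the hypotheses of Theorem 1.1.

**Theorem 4.1.** *Every non-adaptive $m$-uniformity tester makes $\Omega(ns_0)$ queries. Consequently, every tester takes $\Omega(s_0)$ samples.*

**The hard instances.** The yes-instance is uniform on a random $m$-set. The no-instance is built from a uniformly random set $A$, using a small constant $c_0>0$.

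- In the supercritical phase, it is $U_A$ with $|A|=\lfloor c_0m/V\rfloor$.
- In the subcritical phase, it is $P=(1-w)U+wU_A$ with $|A|=\lceil(c_0\eta)^2m\rceil$. The weight $w=(1+o(1))c_0\eta$ is chosen so that
$$\|P\|_2^2=\frac1N+w^2\Big(\frac1{|A|}-\frac1N\Big)=\frac1m.$$

The next two lemmas are proved in Appendix B.

**Lemma 4.2.** *Every no-instance satisfies $\operatorname{dist}_m(P)\ge\varepsilon n$.*

**Definition 4.3** (Block model). For $\lambda\in\mathbb R_{\ge0}^j$, the random sequence $\mathcal M(\lambda)$ is generated as follows. For each $e\le j$, independently create $\mathrm{Poi}(\lambda_e)$ *$e$-blocks*, each consisting of $e$ copies of a fresh uniform string. Then list all the strings in random order.

**Lemma 4.4.** *Let $s_0/n\le\sigma\le4ns_0$. Sequences of $\mathrm{Poi}(\sigma)$ samples from the yes- and no-instances are within total variation distance $o(1)$ of block models $\mathcal M(\lambda)$ and $\mathcal M(\lambda')$, respectively, where:*

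1. *$\lambda_j,\lambda'_j=O((\sigma/s_0)^j)$;*
2. *$\lambda_e=2^{\Omega(n)}$ and $|\lambda_e-\lambda'_e|\le\mathrm{poly}(n)$ for $e<j$;*
3. *$\lambda_1=(1-o(1))\sigma$.*

From now on, let $L=\lfloor\frac12\log s_0\rfloor\ge\delta n/3$. Call a sample *deep* if more than $L$ of its bits are queried.

*Proof of Theorem 4.1.* Consider a non-adaptive algorithm with at most $cns_0$ queries, where $c<1$ is a small constant, and fix its coins. It queries at most $ns_0$ samples, of which at most $3cs_0/\delta$ are deep.

Take $\sigma=4ns_0$, and mark each sample independently with probability $p=3c/(\delta n)$. Supply marked samples, in order, to the algorithm's deep positions, and unmarked ones to its other positions. There are enough of both with probability $1-o(1)$.

Pass to either block model. The *type* of a block is its size together with its number of marks, and the numbers of blocks of each type are independent Poisson variables. The expected number of fully marked $j$-blocks is $O((\sigma p/s_0)^j)=O(c^j)$. We delete this type, at a cost of $O(c^j)$ in total variation.

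In each remaining $j$-block, designate an unmarked member. One block at a time, replace the string of this member by a fresh uniform string. We claim that each replacement changes the algorithm's view by $2^{-\Omega(n)}$.

With probability $1-o(1)$ there are at least $\sigma/2$ unmarked 1-blocks, and we condition on this once. Consider the $t\ge\sigma/2$ positions occupied by these blocks and by the designated member. Condition also on this set of positions, on everything outside it, and on the block's string $x$. The designated position is then uniform among the $t$. If $J_1,\dots,J_t$ are the query sets at these positions, the likelihood ratio of the view before replacement to the view after it is
$$\frac1t\sum_{i=1}^t2^{|J_i|}\,\mathbf 1[\text{sample $i$ agrees with $x$ on }J_i].$$
After replacement, the summands are independent, with mean 1 and variance at most $2^L$. The total variation distance is therefore at most $\sqrt{2^L/t}=2^{-\Omega(n)}$, as claimed.

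With probability $1-o(1)$ there are only $\mathrm{poly}(n)$ replacements. They leave no $j$-blocks, and they shift the number of blocks of each smaller type by $\mathrm{poly}(n)$. Each such type has mean $2^{\Omega(n)}$, and its means in the two models differ by $\mathrm{poly}(n)$. By Fact 2.4, the two resulting experiments are $o(1)$-close.

The algorithm's advantage is thus $O(c^j)+o(1)$, which is less than $1/3$ for small $c$. For the second statement, any tester with $s$ samples yields a non-adaptive tester with $ns$ queries. ∎

## 5 An adaptive lower bound

**Theorem 5.1.** *Every $m$-uniformity tester with $s$ samples and $q$ queries satisfies $q\cdot\min(s,q)^{j-1}=\Omega(ns_0^j)$.*

The main step is to bound the advantage of detecting a single block.

**Lemma 5.2** (One planted block). *Consider $t$ independent uniform strings. In a second experiment, a uniformly random set of $j$ of them is overwritten with a common fresh uniform string. An adaptive algorithm with $q$ queries distinguishes the two experiments with advantage at most $j(q/L+j2^L)/t$.*

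*Proof.* We may take the algorithm to be deterministic. A transcript then occurs exactly when each string $i$ lies in a certain subcube $C_i$. Let $\phi_i=\mathbf 1_{C_i}/U(C_i)$, so that $\mathbb E_U\phi_i=1$. The ratio of the transcript's probability in the second experiment to its probability in the first is
$$\frac{1}{t(t-1)\cdots(t-j+1)}\ \mathbb E_{x\sim U}\sum_{i_1,\dots,i_j\text{ distinct}}\phi_{i_1}(x)\cdots\phi_{i_j}(x).$$
Let $S$ be the set of strings that are not deep in this transcript, so $|S|\ge t-q/L$. Put $\Phi=\sum_{i\in S}\phi_i$. Since $\phi_i\le2^L$ for $i\in S$, summing over one index at a time shows that the inner sum is at least $(\Phi(x)-j2^L)_+^j$.

We have $\mathbb E_U\Phi=|S|$. By Jensen's inequality, the ratio is at least
$$\Big(\frac{|S|-j2^L}{t}\Big)_+^j\ \ge\ 1-\frac{j(q/L+j2^L)}{t}.$$
This holds for every transcript, which proves the lemma. ∎

*Proof of Theorem 5.1.* Drawing each sample only when it is first queried, we may assume $s\le q$. Theorem 4.1 gives $s=\Omega(s_0)$, so we are done if $q\ge ns_0$. Otherwise Lemma 4.4 applies with $\sigma=2s$.

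Run the tester on the first $s$ strings of either block model. With probability $1-o(1)$ there are at least $s$ 1-blocks. Replace the $j$-blocks, one at a time, by $j$ independent strings each. After conditioning on the block counts and on all other blocks of size greater than one, Lemma 5.2 applies to each replacement with $t\ge s$. The total change in acceptance probability is at most
$$O\Big(\Big(\frac s{s_0}\Big)^j\cdot\frac{q/n+\sqrt{s_0}}{s}\Big)+o(1)=O\Big(\frac{qs^{j-1}}{ns_0^j}\Big)+o(1).$$
After the replacements, the two models are $o(1)$-close by Fact 2.4. A tester has advantage at least $1/3$, so $qs^{j-1}=\Omega(ns_0^j)$. ∎

*Proof of Theorem 1.1.* The lower bounds are Theorems 4.1 and 5.1. For the upper bounds in items 1 and 2, take $b=1$ in Theorem 3.1 and read every sample in full. For item 3, take $b=\min\{n,c(s/s_0)^j\}$ for a small constant $c$. ∎

## 6 Generalized uniformity

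**Theorem 6.1.** *If $h(\varepsilon)<1/2$, generalized uniformity testing has sample and query complexities $2^{(\frac23h(\rho)+o(1))n}$, where $\rho=h^{-1}(1-h(\varepsilon))-\varepsilon$. If $h(\varepsilon)>1/2$, every distribution is at distance less than $\varepsilon n$ from some $U_S$.*

The upper bound uses a discrete intermediate value argument. We move the mass from a spread-out configuration to a concentrated one, and stop each part when it reaches a common density.

**Lemma 6.2.** *Fix $\rho'\ge0$ and $\varepsilon'>0$ with $\rho'+\varepsilon'<1/2$ and $h(\rho'+\varepsilon')>1-h(\varepsilon')$. If $\|P\|_\infty\le1/V_{\lfloor\rho'n\rfloor}$, then $W(P,U_S)\le\varepsilon'n+O(\log n)$ for some $S$.*

*Proof.* Let $a=\lfloor\rho'n\rfloor$, $t=\lfloor\varepsilon'n\rfloor$ and $k=\lfloor V_{a+t}/(n+1)\rfloor$. We first check that $|A^t|\ge kP(A)$ for every nonempty $A$. If $|A|\ge V_a$, this is Harper's theorem. Otherwise $V_i\le|A|<V_{i+1}$ for some $i<a$, and log-concavity of $i\mapsto V_i$ gives
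$$|A^t|\ge V_{i+t}\ge V_iV_{a+t}/V_a\ge k|A|/V_a\ge kP(A).$$
By max-flow min-cut, $X\sim P$ can be coupled with some $Y\in B(X,t)$ whose point probabilities are at most $1/k$.

A random set of $\lceil nN/V_t\rceil\le k/n$ strings has covering radius at most $t$ with positive probability. Fix such a set, and let $Y'$ be its closest point to $X$. Move each unit of mass from $Y$ to $X$ to $Y'$ along shortest paths, in $2t$ synchronous steps, with waiting allowed. It never leaves $B(X,t)$. At each time, freeze all unfrozen mass at every string that holds at least $1/k$ of it.

No string ever holds more than $(n+1)/k$ unfrozen mass. The frozen mass therefore lies on at most $k$ strings, each holding $O(n^2/k)$. The mass still unfrozen at the end lies on the covering set, and totals at most $1/n$.

Round the frozen masses down to multiples of $1/(nk)$, losing at most another $1/n$. By Fact 2.2, the resulting pieces of mass $1/(nk)$ can be moved to distinct strings at cost $O(\log n)$. Finally, share the leftover mass equally among these strings, at cost at most 2. ∎

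*Proof of Theorem 6.1.* If $h(\varepsilon)>1/2$, apply Lemma 6.2 with $\rho'=0$ and $\varepsilon'$ slightly below $\varepsilon$. Now assume $h(\varepsilon)<1/2$. Sample and query complexities differ by a factor of at most $n$, so we consider only samples.

**Upper bound.** For $\rho'$ slightly above $\rho$, some $\varepsilon'<\varepsilon$ satisfies the hypotheses of Lemma 6.2. Let $M=2nV_{\lfloor\rho'n\rfloor}$. If $\|P\|_2^2\le1/M$, the strings with $P(x)>n/M$ have mass at most $1/n$. Conditioning on the other strings and applying the lemma shows that $P$ is not far.

Counting collisions among $O(\sqrt M)$ samples distinguishes $\|P\|_2^2\le1/(2M)$ from $\|P\|_2^2\ge1/M$. If the count indicates the former, accept. Otherwise run the total variation tester of [DKS18], which for fixed $\varepsilon$ uses $O(1/\|P\|_3)$ samples in expectation. Since $\|P\|_3^3\ge\|P\|_2^4$, we may amplify it and cut it off after $O(M^{2/3})$ samples.

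**Lower bound.** Fix $0<\rho'<\rho$ and let $B=B(0,\lfloor\rho'n\rfloor)$. Choose $w\in(0,1)$ so that the convex function
$$\psi(\alpha)=w\,h^{-1}(\alpha)+(1-w)\,h^{-1}(1-\alpha)$$
is stationary at $\alpha=1-h(\varepsilon)$. Its minimum is then $\varepsilon+w\rho$. Let $m=\lceil|B|(1-w)/w\rceil$.

Let $R_{\rm yes}$ be uniform on a random $m$-subset of $B^c$. Let $R_{\rm no}=(1-\theta)U_{B^c}+\theta U_A$, where $A\subseteq B^c$ is random of size $\lceil\theta_0^2m\rceil$ for a small constant $\theta_0$. Choose $\theta=\theta_0+o(1)$ so that $\|R_{\rm no}\|_2^2=1/m$. Both distributions have point masses $O(1/m)$, so by Claim B.1 they cannot be distinguished with $o(m^{2/3})$ samples.

Mix each with $U_B$, giving $U_B$ the weight $|B|/(|B|+m)=w+o(1)$. The first mixture is uniform on its support. Consider transporting the second to $U_S$, where $|S|=2^{\alpha n}$. We use the fact that a random string of entropy $\kappa n$ has expected weight at least $h^{-1}(\kappa)n$.

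- The component $U_B$ is sent to a distribution with point masses $O(1/|S|)$. It therefore travels at least $(h^{-1}(\alpha)-\rho'-o(1))n$ on average.
- The displacement of the component $U_{B^c}$ has entropy at least $(1-\alpha)n-1$. It therefore travels at least $(h^{-1}(1-\alpha)-o(1))n$.

The total cost divided by $n$ is at least
$$\psi(\alpha)-w\rho'-\theta_0-o(1)\ \ge\ \varepsilon+w(\rho-\rho')-\theta_0-o(1),$$
which exceeds $\varepsilon$ for small $\theta_0$. Letting $\rho'\to\rho$ in both bounds completes the proof. ∎

## A Deferred proofs from Section 3

**Lemma A.1** (Kernel estimates). *For $0\le i\le I$ and a sufficiently large constant $\ell$:*

- *(a) $\|K_i\|_2^2\le\gamma^{8i}/v$, and hence $0\le G_i\le\gamma^{8i}m/v$;*
- *(b) $\|F_i\|_\infty\le\varphi$, where $\varphi=2^{-\Omega(\sqrt n)}m/v$;*
- *(c) $N\|K_0^{*\ell}\|_2^2\le\min(v,N/v)^{1/4}$;*
- *(d) $\|f*K_i\|_2\le\|f*K_0^{*\ell}\|_2^{1/\ell}\,\|f\|_2^{1-1/\ell}$ for every $f$.*

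*Proof.* (a) The edges between weights $t$ and $t+1$ form a biregular graph of operator norm $\sqrt{(t+1)(n-t)}$. Split a bit flip into its upward and downward parts. For $f$ supported on weights at most $r+I$, this gives
$$\|f*T\|_2\le\big(2\sqrt{\bar\varepsilon(1-\bar\varepsilon)}+o(1)\big)\|f\|_2\le\gamma^4\|f\|_2.$$
Iterate from $\|K_0\|_2^2=1/v$. The bound on $G_i$ is Cauchy–Schwarz.

(b) The quantity $v(K_0*K_0)(z)$ is the probability that a random $r$-set contains exactly half the support of $z$. It is $2^{-\Omega(|z|)}$ by the hypergeometric tail bound. Convolving with $T^{*2i}$ changes weights by only $O(\log n)$.

(c) Pointwise, $K_0\le(n+1)\,\mathrm{Ber}(r/n)^{\otimes n}$. Hence $N\|K_0^{*\ell}\|_2^2\le(n+1)^{2\ell}(1+(1-\varepsilon)^{2\ell})^n$. Both $v$ and $N/v$ are $2^{\Omega(n)}$, so a large constant $\ell$ suffices.

(d) We have $\|f*K_i\|_2\le\|f*K_0\|_2$. Now apply Parseval's identity and Hölder's inequality. ∎

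**Proof of Lemma 3.3.** Let $Q$ be as in Definition 3.2.

*Case 1: $mv\le n^2N$.* We choose the support greedily. Start with residual mass $\mu=P$ and $S=\emptyset$. In stage $i=0,\dots,I$, as long as some $y\notin S$ has $\mu(B(y,r+i))\ge1/m$, move $1/m$ of the residual mass in that ball to $y$ and add $y$ to $S$. Throughout, $\|\mu\|_1=1-|S|/m$.

At the end of stage $i$, write $\|\mu\|_1=\langle\mu*K_i,\mathbf 1_S\rangle+\langle\mu*K_i,\mathbf 1_{S^c}\rangle$. Since $\mu\le P$, the first term is at most
$$4\gamma^{i/2}+\sqrt m\,\|Q*K_i\|_2\le4\gamma^{i/2}+(n^2v^{-3/4})^{1/(2\ell)}\le5\gamma^{i/2},$$
by Lemma A.1(c,d). By Cauchy–Schwarz over the pairs $(x,y)$ with $y\notin S$ and $d(x,y)\le r+i$, the second term is at most
$$\Big(\sum_{y\notin S}\mu(B(y,r+i))\Big)^{1/2}\|K_i\|_2\le\gamma^{4i}\sqrt{\frac N{mv}}\le\gamma^{i/2}.$$
So at most $6\gamma^{i/2}$ mass remains after stage $i$. After the last stage, send the remainder to $m-|S|$ unused strings. The total cost is at most
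$$r+\sum_{i<I}6\gamma^{i/2}+6n\gamma^{I/2}\le r+c_1.$$

Near-critical $m$ always falls in this case. To obtain the improved bound, cut as many pieces of mass $(1-\varepsilon/2)/m$ as possible from the strings specified in the lemma. A string $x$ yields between $mP(x)/2$ and $2n^2$ pieces. Take $\lceil\omega m/2\rceil$ of the pieces and move them to distinct strings by Fact 2.2. Top up each to $1/m$ with mass from anywhere else.

This places mass at least $\omega/2$, at cost at most $\varepsilon n/2+O(\log n)\le r-\varepsilon n/3$ per unit. Run the greedy procedure from this state. Its analysis is unchanged, and the total cost bound drops by $\omega\varepsilon n/6$.

*Case 2: $mv>n^2N$.* Let $P_0=P*K_0$. We first find a distribution $R$ with $\|R\|_\infty\le1/m$ and $W(P_0,R)\le c_1-1$. By Kantorovich duality and the minimax theorem, it suffices to bound $\min_R\langle P_0-R,f\rangle$ for each 1-Lipschitz $f$.

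Shift $f$ so that its $m$-th largest value is zero. Its positive part $f_+$ is then 1-Lipschitz, at most $n$, and supported on fewer than $m$ strings. Moreover,
$$\max_R\langle R,f\rangle=\|f_+\|_1/m\ge\langle Q*K_0,f_+\rangle.$$
The function $g=f_+-T*f_+$ satisfies $\|g\|_\infty\le1$ and $\|g\|_2^2\le\|g\|_1\le2m$. Telescoping and applying Definition 3.2 gives
$$\begin{aligned}\min_R\langle P_0-R,f\rangle&\le\langle(P-Q)*K_0,f_+\rangle\\&=\sum_{i<I}\langle(P-Q)*K_i,g\rangle+n\langle(P-Q)*K_I,f_+/n\rangle\le c_1-1.\end{aligned}$$

There is therefore a Markov chain $X\to Y\to Z$ with laws $P,P_0,R$, in which $Y$ is $X$ plus independent noise $K_0$ and $\mathbb E\,d(X,Z)\le r+c_1-1$. Let $\pi_z$ be the law of $X$ given $Z=z$. We have $\Pr[X=x\mid Y=y]\le P(x)/(vP_0(y))$, so Jensen's inequality gives
$$\sum_zR(z)\sum_x\frac{\pi_z(x)^2}{P(x)}\le\sum_yP_0(y)\sum_x\frac{\Pr[X=x\mid Y=y]^2}{P(x)}\le\frac Nv,$$
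with sums taken over supports.

The numbers $mR(z)$ lie in $[0,1]$ and sum to $m$. By [Sri01], there is a random $m$-set $S$ with these inclusion probabilities and nonpositive pairwise covariances. Let $P_S=\frac1m\sum_{z\in S}\pi_z$. Then $\mathbb EP_S=P$ and $\operatorname{Var}P_S(x)\le\frac1m\sum_zR(z)\pi_z(x)^2$. By Cauchy–Schwarz,
$$\mathbb E\|P_S-P\|_1\le\sqrt{N/(mv)}\le1/n.$$
Sending each $\pi_z$ to $z$ shows that $\mathbb E\,W(P_S,U_S)\le\mathbb E\,d(X,Z)$. Hence $\mathbb E\,W(P,U_S)\le r+c_1$. ∎

**Proof of Lemma 3.4.** By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all $3^n$ subcubes satisfy $|\hat P(C)-P(C)|\le n^{-2}$. Every node of the tree has $\hat P(C)\ge\beta/b\ge\beta/n$, which gives item 2.

A node at depth $t$ has $P$-mass at most $2(1-\beta)^t$. Filtering therefore costs $O(1)+nP(C)=O(n/b)$ expected queries, proving item 3. The depth is $O(\log n)$, and each split separates two strings within distance $2\Delta$ with probability at most $2\Delta/(\beta n)$. This proves item 4.

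If $P$ is $m$-uniform, then at each node $P(\cdot\mid C)$ has entropy $\log(mP(C))\ge\delta n-O(\log n)$. If fewer than $\beta n$ coordinates were balanced, subadditivity would bound this entropy by $(\beta+h(2\beta))n$. This contradicts the choice of $\beta$ and proves item 1. ∎

**Proof of Lemma 3.5.** If $P$ is $m$-uniform, two samples are within distance $4\Delta$ with probability at most $V_{4\Delta}/m=2^{o(n)}/m$. Step 2 involves $O(nm/v+n^4)$ pairs, and both $m$ and $v$ are $2^{\Omega(n)}$. It therefore rejects with probability $o(1)$.

Now suppose $P(H_i)>\theta:=\gamma^i$, and put $p=\gamma^{-6i}v/m$. Choose a maximal set of *centers* in $H_i$ whose $\Delta$-balls are disjoint. There are at most $1/p$ centers, and each $x\in H_i$ can be assigned one within distance $2\Delta$. Call $x$ *kept* if it shares a leaf with its center. By Lemma 3.4(4) and Markov's inequality, with probability $1-o(1)$ either Step 1 rejects or the kept strings have mass at least $\theta/2$.

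In the latter case, the leaves with kept mass below $\beta\theta/(4b)$ account for at most $\theta/4$ of it. Each leaf has mass at most $2/b$, so at least $\theta b/8$ leaves have kept mass at least $\beta\theta/(4b)$. At most $\theta b/16$ leaves contain more than $t:=16/(p\theta b)$ centers. Thus, with probability at least $\beta\theta/16$, a random leaf has this much kept mass and at most $t$ centers. In particular, $t\ge1$.

A trial at scale $i$ draws at least $\Lambda\theta^{-3/2}\sqrt{b/p}$ samples. In such a leaf it obtains at least $\Lambda\beta\sqrt t/16$ kept strings in expectation. For large $\Lambda$, the birthday bound shows that two of them share a center with probability at least $1/2$. They are then within distance $4\Delta$. One of the $\lceil\Lambda/\theta\rceil$ trials therefore rejects with probability at least $0.995$. ∎

**Proof of Lemma 3.6.** Let $P_i=P\cdot\mathbf 1_{H_i^c}$ and $a_i=\langle P_i,F_i*P_i\rangle$. By Lemma A.1(a) and the definition of $H_i$,
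$$((G_i-F_i)*P_i)(x)\le\gamma^{2i}\qquad\text{for all }x\notin H_i.\tag{1}$$
Define $Z'_i\le Z_i$ by setting to zero the terms that involve a sample in $H_i$. Its mean is $a_i$.

We bound its variance using Fact 2.3. Clearly $\zeta_2\le\varphi a_i$. For $\zeta_1$, regard $F_i(x+x')$ and $G_i(x+x')$ as kernels of operators $\mathsf F$ and $\mathsf G$ on $L^2(P_i)$. The operator $\mathsf G$ is positive semidefinite. By (1), $\mathsf G-\mathsf F$ has row sums, and hence norm, at most 1. The Hilbert–Schmidt norm of $\mathsf F$ is at most $\sqrt{\varphi a_i}$. So, with norms taken in $L^2(P_i)$,
$$\zeta_1=\|\mathsf F\mathbf 1\|^2\le\|\mathsf G\mathbf 1\|^2\le\|\mathsf G\|\,\langle\mathbf 1,\mathsf G\mathbf 1\rangle\le(1+\sqrt{\varphi a_i})(1+a_i).$$
Since $(1+\sqrt\varphi)/u=O(n^{-10})$, we get $\operatorname{Var}Z'_i=O((1+a_i)^2n^{-10})$. Also, $0\le G_i*Q\le1$. With probability $1-o(1)$, therefore, every $i\le I$ satisfies
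$$|Z'_i-a_i|\le(1+a_i)n^{-3},\qquad|Y_i-\langle P,G_i*Q\rangle|\le n^{-3}.\tag{2}$$
Recall that $\gamma^I=\Theta(n^{-2})$.

*Completeness.* If $P$ is $m$-uniform, every $H_i$ is empty because $V_\Delta<v$. Thus $Z_i=Z'_i$ and $a_i\le\langle P,G_i*P\rangle\le1$. By (2), the tested statistic is at most $m\|(P-Q)*K_i\|_2^2+4n^{-3}$. By the choice of $Q$ and Lemma A.1(c),
$$\mathbb E\,m\|(P-Q)*K_0^{*\ell}\|_2^2\le4\,\mathbb E\,m\|(\tilde P-P)*K_0^{*\ell}\|_2^2\le\frac{4m}u\|K_0^{*\ell}\|_2^2\le4n\Big(\frac vN\Big)^{1/4}.$$
Since $m\|P-Q\|_2^2\le2$, Markov's inequality and Lemma A.1(d) give $m\|(P-Q)*K_i\|_2^2=2^{-\Omega(n)}$ for all $i$, with probability $1-o(1)$. Step 3 then does not reject.

*Soundness.* Suppose that (2) holds, that $P(H_i)\le\gamma^i$ for all $i$, and that Step 3 does not reject. Then $Z'_i\le Z_i\le3$, so $a_i\le4$, and
$$a_i-2\langle P,G_i*Q\rangle+\langle Q,G_i*Q\rangle\le\gamma^I.$$
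Together with (1), this gives
$$m\|(P_i-Q)*K_i\|_2^2\le\gamma^{2i}+\gamma^I+2P(H_i)\le4\gamma^i.$$
For $g$ as in Definition 3.2, it follows that $\langle(P-Q)*K_i,g\rangle\le\gamma^i+\sqrt{8\gamma^i}\le4\gamma^{i/2}$. Hence $P$ is $r$-spread. ∎

**Proof of Lemma 3.7.** Fix a leaf $C$, and let $R=P(\cdot\mid C)$ and $m_C=mP(C)$. Then $M_e=m_C^{e-1}\|R\|_e^e$. With probability $1-o(1)$, there are $\Omega(\Lambda(\eta m_C^2)^{1/3})$ survivors.

For the indicator that $e$ samples are equal, $\zeta_i=\|R\|_{2e-i}^{2e-i}\le\|R\|_e^{2e-i}$. By Fact 2.3, the collision frequencies scaled by $m_C^{e-1}$ have variance $o((M_2+1)^2)$ for $e=2$ and $O((M_3+1/\eta)^2/\Lambda)$ for $e=3$. Using $\hat P(C)$ in place of $P(C)$ changes them by a factor $1\pm o(1)$.

For large $\Lambda$, with probability at least $0.995$, all trials therefore satisfy
$$|\hat M_2-M_2|\le\tfrac\xi{10}(M_2+1),\qquad|\hat M_3-M_3|\le\tfrac\xi{10}(M_3+1/\eta).$$
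If $P$ is $m$-uniform, then $M_2=M_3=1$ and no such trial rejects. Any such trial on an irregular leaf rejects. If the irregular leaves have mass greater than $\xi$, they form at least a $\beta\xi/2$ fraction of the leaves, so one is chosen with probability at least $1-\exp(-10)$. ∎

## B Deferred proofs from Section 4

**Proof of Lemma 4.2.** We first show that there are constants $c_3,c_4>0$ such that, whenever $S\ne\emptyset$ and a distribution $R$ satisfies $\|R\|_\infty\le1/M$ with $M\ge|S|V$,
$$\mathbb E_{y\sim R}\,d(y,S)\ge\varepsilon n+c_3\log\frac M{|S|V}-c_4.\tag{3}$$
Let $t=\lfloor\varepsilon n\rfloor+\lfloor c_3\log(M/(|S|V))\rfloor$. For small $c_3$ we have $t\le\bar\varepsilon n$ and $|S|V_t\le M$. The expectation is then at least $\sum_{i\le t}(1-V_i/V_t)\ge t-O(1)$, which proves (3).

In the supercritical phase, apply (3) with $S=A$ and with $R$ any $m$-uniform distribution. This gives distance at least $\varepsilon n+c_3\log(1/c_0)-c_4$, which is at least $\varepsilon n$ for small $c_0$.

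In the subcritical phase, apply (3) with $R=U$ and with $S$ any $m$-set. Then
$$W(P,U_S)\ge(1-w)\,\mathbb E_{y\sim U}\,d(y,S)\ge\varepsilon n+c_3\eta n-c_4-wn.$$
This is at least $\varepsilon n$ when $c_0\le c_3/4$ and $\log\Gamma\ge2c_4/c_3$. ∎

For a random sequence of strings, let $\nu_x$ be the number of occurrences of $x$, and let $f_e=\sum_x\mathbb E\binom{\nu_x}e$. The *fingerprint* of the sequence records how many strings occur once, twice, and so on.

**Claim B.1.** *Consider two random sequences. Suppose that in each, the counts $\nu_x$ are independent, $\max_x\Pr[\nu_x>0]=o(1)$, and $f_4=o(1)$. Suppose also that their values of $f_1,f_2,f_3$ agree up to an additive $o(1)$. Then, after uniformly random reordering and relabeling, the sequences are $o(1)$-close in total variation.*

*Proof.* It suffices to compare fingerprints. With probability $1-o(1)$, no string occurs four or more times. By the Bonferroni inequalities, for $i\le3$ the expected number of strings occurring exactly $i$ times is
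$$\sum_{e=i}^3(-1)^{e-i}\binom ei f_e+O(f_4).$$
These expectations therefore agree up to $o(1)$.

We now use Roos's theorem [Roo99], in the form used in [Val11]. Suppose that independent random vectors, indexed by $x$, equal the $i$-th unit vector with probability $p_{x,i}$ and are otherwise zero. Then their sum is within total variation distance
$$O\Big(\sum_i\frac{\sum_xp_{x,i}^2}{\sum_xp_{x,i}}\Big)$$
of a vector of independent Poisson variables with the same means. For $p_{x,i}=\Pr[\nu_x=i]$ and $i\le3$, this error is $o(1)$. ∎

**Proof of Lemma 4.4.** Both instances are random relabelings of a fixed distribution $P$. For $\mathrm{Poi}(\sigma)$ samples from $P$, the counts are independent and $f_e=\sigma^e\|P\|_e^e/e!$.

- In the supercritical phase, $\|P\|_\infty=O(s_0^{-2})$. Hence $f_2=O((\sigma/s_0)^2)$ and $f_3=o(1)$.
- In the subcritical phase, $\|P\|_2^2=1/m$ and $\|P\|_\infty=O(1/(\eta m))$. Hence $f_2=\sigma^2/(2m)=2^{\Omega(n)}$ for both instances, and $f_3=O((\sigma/s_0)^3)$.

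In both phases, $\sigma\|P\|_\infty=o(1)$ and $f_4\le\sigma^4\|P\|_\infty^3=o(1)$.

Set $\lambda_3=f_3$ if $j=3$, and $\lambda_3=0$ if $j=2$. Then set
$$\lambda_2=f_2-3\lambda_3-\frac{\sigma^2}{2N},\qquad\lambda_1=\sigma-2\lambda_2-3\lambda_3.$$
These parameters are nonnegative and satisfy items 1–3. Here we use $\|P\|_2^2\ge1/N$ in the supercritical phase and $m/N\le1/V$ in the subcritical one.

In $\mathcal M(\lambda)$ the counts are also independent, with $\Pr[\nu_x>0]\le\sigma/N=o(1)$ and
$$\mathbb E(1+z)^{\nu_x}=\exp\Big(\frac{\sigma z+(\lambda_2+3\lambda_3)z^2+\lambda_3z^3}N\Big).$$
Expanding and summing over $x$, its first four binomial moments are
$$\sigma,\qquad f_2,\qquad\lambda_3+O(\sigma f_2/N),\qquad O\big((\sigma f_3+f_2^2)/N\big).$$
Both $O(\cdot)$ terms are at most $\mathrm{poly}(n)\,(V^{-1}+N^{-1/3})=o(1)$. Claim B.1 completes the proof. ∎
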